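# Restarting Is Order-Optimal for Deterministic Merit-Based Weighted Alpha-Fair Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ye, and Lui showed that weighted alpha-fair allocation among $N$ requesters has regret $O(\sqrt{T\ln N})$ against the best fixed allocation when each weight decays exponentially in its owner's accumulated cost. We determine how far this guarantee extends to a benchmark that changes. We allow each weight to be any deterministic function of its owner's entire cost history, with any schedule of fairness levels fixed in advance. For $T/\ln N$ large, every such policy that keeps regret $O(\sqrt{T\ln N})$ has regret $\Omega(T)$ against a benchmark that changes once. Against $S\ge1$ changes, with $T\ge 2S\ln N$, the minimax regret of the class is $\Theta((S\ln N)^{1/3}T^{2/3})$, and periodic restarts attain it. Unrestricted policies achieve $O(\sqrt{ST\ln(NT)})$, so merit-based weights have a polynomial price. Apart from the factor involving $\ln N$, the lower bounds persist when the alpha-fair utility is replaced by any increasing, strictly concave, differentiable utility.**

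***Index Terms*—Online resource allocation, weighted alpha-fairness, switching regret, lower bounds.**

## I. Introduction

This paper studies a conflict between a fairness principle and a learning goal. The principle is that a requester's weight should reflect its own record and nothing else. The goal is to follow the best requester when its identity changes.

### A. Merit-Based Weights

Wang, Ye, and Lui [1] observe that the multiplicative weight update (MWU) produces a weighted alpha-fair allocation [2] in every slot. They then treat the weights and fairness levels as design variables. Their merit-based weight is computed from its owner's past marginal costs, and it yields regret $O(\sqrt{T\ln N})$.

The origin of the weights is essential here. Any allocation $\boldsymbol x$ with positive entries is weighted alpha-fair for $w_n=x_n^\alpha$, so fairness constrains a policy only through the rule that produces its weights. Yet merit-based rules are plentiful. They include sliding windows, discounting, and a separate change detector for each requester.

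*Question 1: Can some merit-based rule keep the regret bound of [1] and also recover from a change of the best requester?*

### B. Changing Benchmarks

The analysis in [1] compares with one fixed allocation, whereas its applications involve short-lived file popularity and time-varying flow sizes. The usual benchmark for such settings may change $S$ times. Against it, Fixed Share has regret $O(\sqrt{ST\ln(NT)})$ [3], [4]. However, Fixed Share moves weight between requesters.

*Question 2: What is the smallest regret that merit-based weights can achieve against $S$ changes?*

### C. Other Fairness Concepts

The conclusion of [1] asks what is special about alpha-fairness. Any limitation that we find could likewise be peculiar to this utility.

*Question 3: Would another utility function remove the limitation?*

### D. Main Results & Key Contributions

We work in the full-information setting of [1, Sec. IV], with adversarial costs and no long-term constraints. Policies are deterministic, and their fairness levels or utilities are fixed in advance.

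- *A tradeoff (Theorem 1 and Corollary 1):* For every $\ln N\le L\le T$, a merit-based alpha-fair policy has static regret $\Omega(T\sqrt{\ln N/L})$ or one-change regret $\Omega(L)$. The answer to Question 1 is therefore no.
- *The minimax regret (Theorem 2):* For $S\ge1$ and $T\ge2S\ln N$, the answer to Question 2 is $\Theta((S\ln N)^{1/3}T^{2/3})$, with absolute constants.
- *General utilities (Theorems 1 and 2):* The lower bounds hold for every increasing, strictly concave, differentiable utility, with $\ln N$ replaced by $1$.

Section II reviews earlier work, and Section III sets up the model. Section IV proves the main lower bound, and Section V derives the tight rates. Section VI applies them to scheduling, and Section VII concludes.

## II. Literature Review

### A. Tracking a Changing Benchmark

Herbster and Warmuth [4] introduced Fixed Share. Later algorithms have small regret on every interval [5], [6]. In these methods, the relative weight of two actions depends on the costs of the others.

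Periodic restarting is also standard. Besbes et al. [7] show that it is order-optimal under a budget on the variation of the losses. In their model the exponent $2/3$ binds all policies, whereas in ours unrestricted policies attain the exponent $1/2$.

### B. Lower Bounds for Restricted Learners

Gravin et al. [8] bound the static regret of MWU from below under arbitrary step-size schedules. Jacobsen and Cutkosky [9] exhibit limitations of follow-the-regularized-leader against changing benchmarks. Closest in form to our tradeoff, Mhaisen and Iosifidis [10] study a particular learner restarted every $L$ slots. They prove a static term $\Omega(T/\sqrt L)$ and a tracking term nearly linear in $L$. These results concern specific update formulas.

Conflicts between static and tracking performance are known under bandit feedback [6], [11], where they come from the cost of exploration. Kanade et al. [12] trade regret against communication when the rounds are distributed among sites.

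### C. This Paper

We assume no update formula, continuity, monotonicity, or symmetry of the weights, and all costs are observed. To our knowledge, the only lower bounds previously available for this class are the square-root bounds that hold for all policies. Our proof uses two familiar devices: a relative-entropy change of measure, and an adversary that charges the currently favored action, as in [8]. The new step is to compute the charge from each requester's own record, which makes the two devices compatible.

## III. Merit-Based Online Allocation

### A. Problem Setting

There are $N\ge2$ requesters and one unit of resource. In slot $t\le T$, the operator chooses $\boldsymbol x_t$ in the probability simplex $\mathcal X$ and then observes $\boldsymbol c_t\in[0,1]^N$. The worst-case regret against $S$ changes is

$$R_S\triangleq\sup_{\boldsymbol c_1,\dots,\boldsymbol c_T}\ \max_{n_1,\dots,n_T}\ \sum_{t=1}^T\big(\boldsymbol x_t\cdot\boldsymbol c_t-c_{t,n_t}\big),\tag{1}$$

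where $n_t\ne n_{t+1}$ for at most $S$ values of $t$. Thus $R_0$ is the static regret. We write $R^{\rm loc}_L$ for the worst-case regret against a fixed requester on an interval of $L$ slots.

The model of [1] has resource $A$ and convex losses $f_t$ whose partial derivatives are bounded by $G$. It reduces to ours by setting $c_{t,n}=(G+\partial f_t/\partial x_n)/(2G)$. All bounds are then multiplied by $2AG$. Upper bounds transfer by convexity, and lower bounds transfer through linear losses.

### B. Merit-Based Policies

A *utility* is a continuous function $u:[0,1]\to[-\infty,\infty)$ that is finite, increasing, strictly concave, and differentiable on $(0,1)$. The *record* of requester $n$ in slot $t$ is $(c_{1,n},\dots,c_{t-1,n})$.

**Definition 1.** A *merit-based policy* consists of utilities $u_t$ and positive functions $\omega_{t,n}$, all fixed in advance and possibly depending on $T$ and $N$. It plays

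$$\boldsymbol x_t=\arg\max_{\boldsymbol x\in\mathcal X}\sum_{n}w_{t,n}u_t(x_n),\qquad w_{t,n}=\omega_{t,n}(c_{1,n},\dots,c_{t-1,n}).\tag{2}$$

It is *alpha-fair* if $u_t'(x)=x^{-\alpha_t}$ with $\alpha_t>0$. In that case $x_{t,n}\propto w_{t,n}^{1/\alpha_t}$.

Algorithm 2 of [1] is such a policy. The alpha-fair class also has a description that does not mention weights, in the spirit of Luce's choice axiom [13].

**Proposition 1.** Let $N\ge3$. A deterministic policy with positive shares is a merit-based alpha-fair policy if and only if, in each slot, the ratio of any two shares depends only on the records of those two requesters.

*Proof:* Necessity is clear. For sufficiency, fix $t$ and let $\rho_{nn'}(h,h')$ be the log-ratio of the shares of $n$ and $n'$ under records $h,h'$. Let $o$ be the all-zero record, and let $\boldsymbol x^o$ be the allocation when all records equal $o$.

Put $F_n(h)=\rho_{nl}(h,o)+\ln x^o_l$ for any $l\ne n$. This does not depend on $l$, because $\rho_{nl}(h,o)-\rho_{nl'}(h,o)=\rho_{l'l}(o,o)$. Given $n\ne n'$, choose a third requester $l$. Then

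$$\rho_{nn'}(h,h')=\rho_{nl}(h,o)-\rho_{n'l}(h',o)=F_n(h)-F_{n'}(h').$$

The weights $\exp(\alpha_tF_n)$ therefore reproduce the policy. ∎

### C. Restarted Allocation

**Algorithm 1** (block length $1\le L\le T$ and any levels $\alpha_t>0$)

1. Divide the horizon into blocks of $L$ slots, the last possibly shorter. Set $\eta=\sqrt{8\ln N/L}$.
2. In slot $t$, let $C_{t,n}$ be the total cost of $n$ over the earlier slots of the current block.
3. Play the alpha-fair allocation with level $\alpha_t$ and weights $\exp(-\alpha_t\eta C_{t,n})$.

The following bound is standard.

**Proposition 2.** Algorithm 1 satisfies $R_S\le T\sqrt{2\ln N/L}+SL$ for every $S\ge0$.

*Proof:* Within a block the policy is MWU with step size $\eta$. Its regret against a fixed requester is at most $\sqrt{L\ln N/2}$ [3, Thm. 2.2]. There are at most $2T/L$ blocks. The benchmark changes inside at most $S$ of them, and each of these contributes at most $L$. ∎

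## IV. Lower Bound for Merit-Based Policies

Fix a merit-based policy. We treat two cases together by setting

$$(\Lambda,m)=\begin{cases}(\ln N,\ \lfloor N/2\rfloor),&\text{alpha-fair case},\\ (1,\ 1),&\text{general case}.\end{cases}\tag{3}$$

In both cases $\Lambda\le3\ln(2m)$. Fix an integer $L$ with $\Lambda\le L\le T$.

The idea is to consider a chain of hypothetical requesters. Each is slightly worse than its predecessor in the past and slightly better in the current window of $L$ slots. A policy that reacts within the window must rank the last above the first. Hence either many neighbors are nearly tied, or the weights climb steeply somewhere along the chain.

The recent advantage of one neighbor over another is too small to detect reliably from a noisy record. Both effects therefore survive when we remove that advantage. Near ties then waste resource on the worse neighbor, and steep climbs are exploited by a surcharge on large weights.

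### A. Construction

*1) Parameters:* Let $k$ be the smallest odd integer with $k\ge2\sqrt{L/\Lambda}$, so that $k\le4\sqrt{L/\Lambda}$. Put $r=(k-1)/2$ and

$$\gamma=2^{-14},\qquad z=\ln\frac{1-\gamma}{\gamma},\qquad \beta=\max\Big\{0,\ln\frac{\sqrt m}{12}\Big\},\qquad b=z+\beta,$$

$$W=kb,\qquad \lambda=\frac{2^{-18}}{W},\qquad \delta=\frac{2^{-5}}{k}.$$

We have not optimized these constants. They satisfy

$$\ln m\le2b,\qquad \delta=2^{13}\lambda b,\qquad 2\lambda W\le k\delta,\qquad k\delta+2\lambda W\le\tfrac1{16},\tag{4}$$

where the first inequality uses $z\ge\ln12$.

*2) Scores:* The *score* of requester $n$ is

$$s_{t,n}=\frac{z\ln w_{t,n}}{\ln u_t'(\gamma)-\ln u_t'(1-\gamma)}.\tag{5}$$

It is a function of the record of $n$. In the alpha-fair case $s_{t,n}=(\ln w_{t,n})/\alpha_t$, so $x_{t,n}\propto e^{s_{t,n}}$.

*3) Random records:* Choose disjoint groups $\mathcal N_0,\mathcal N_1$ of $m$ requesters each. There are *types* $j\in\{0,\dots,k\}$, and type $j$ is used only for members of $\mathcal N_{j\bmod2}$. There are also *offsets* $i\in\{0,\dots,k+r\}$, at most $2k$ in number.

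Divide the first $L\lfloor T/L\rfloor$ slots into windows of $L$ slots, and process the windows in order. When a window is processed, one offset has already been *committed* for each earlier window.

A requester $n$ of *class* $(j,i)$ generates its record up to the end of the current window as follows. Given its record so far, its cost in slot $t$ is Bernoulli with mean

$$\mu_{t,n}=\frac14+\frac{i_t}{4k}+j\delta+\lambda\varphi_t(s_{t,n}).\tag{6}$$

Here $i_t=i$ in the current window, and $i_t$ is the committed offset in each earlier window. The surcharge function is

$$\varphi_t(s)=\min\{\max\{s-\tau_t+W,\,0\},\,2W\},\tag{7}$$

with a deterministic threshold $\tau_t$ specified next. This function is nondecreasing and 1-Lipschitz. By (4), all means lie in $[1/4,3/4]$. Different requesters generate their records independently.

*4) Thresholds:* Let $Y_t(j,i)$ be the slot-$t$ score of a uniformly random member of $\mathcal N_{j\bmod2}$ of class $(j,i)$. Let $M_t(j,i)$ be a median of $Y_t(j,i)$. We take $\tau_t$ to be a median of the $r+1$ numbers

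$$M_t(0,k+d),\qquad d=0,\dots,r.$$

This definition is not circular, since the law of a slot-$t$ score involves only earlier thresholds.

Call $(d,d')\in\{0,\dots,r\}^2$ *inverted* in slot $t$ if $M_t(k,d')\le M_t(0,k+d)$. Let $\nu_t$ be the fraction of inverted pairs.

*5) Instances:* For $0\le j<k$, *instance* $(j,i)$ assigns costs as follows.

- A uniformly random member of $\mathcal N_{j\bmod2}$, the *leader*, has class $(j,i)$.
- All $m$ members of the other group, the *rivals*, have class $(j+1,i)$.
- Every remaining requester is *idle* and has cost $1$ in every slot.

Let $g_t(j,i)$ be the expected regret in slot $t$ against the leader. At the end of the current window $I$, we commit an offset $i$ that maximizes $\sum_{t\in I}\sum_{j<k}g_t(j,i)$.

### B. Performance Analysis

The analysis has four steps. Throughout, $t$ lies in the current window and $y^+=\max\{y,0\}$.

*Step 1:* Frequent inversions mean that the policy reacts slowly.

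**Lemma 1.** If $\sum_{t\in I}\nu_t>L/8$ for some window $I$, then both $R_1$ and $R_L^{\rm loc}$ are at least $2^{-10}L$.

*Proof:* Draw $d,d'\in\{0,\dots,r\}$, $a\in\mathcal N_0$, and $a'\in\mathcal N_1$ uniformly and independently. Give $a$ the class $(0,k+d)$ and $a'$ the class $(k,d')$. The latter is allowed because $k$ is odd. All other requesters are idle. After $I$, set all costs to zero.

Before $I$, the two offsets agree, so $\mu_{t,a'}-\mu_{t,a}\ge k\delta-2\lambda W\ge0$. Hence $a$ has the smallest conditional mean cost, and the expected regret against $a$ on these slots is nonnegative.

Within $I$,

$$\mu_{t,a}-\mu_{t,a'}\ge\frac{k-r}{4k}-k\delta-2\lambda W\ge\frac1{16}.$$

Idle costs also exceed $\mu_{t,a'}$ by at least $1/16$. The conditional regret against $a'$ is thus at least $(1-x_{t,a'})/16$.

Suppose that $(d,d')$ is inverted. By independence, with probability at least $1/4$,

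$$s_{t,a'}\le M_t(k,d')\le M_t(0,k+d)\le s_{t,a}.$$

On this event $w_{t,a'}\le w_{t,a}$, so strict concavity in (2) gives $x_{t,a'}\le x_{t,a}$ and hence $x_{t,a'}\le1/2$. The expected regret against $a'$ on $I$ is therefore at least $\sum_{t\in I}\nu_t/128\ge2^{-10}L$.

This proves the bound on $R^{\rm loc}_L$. For $R_1$, use the benchmark that moves from $a$ to $a'$ at the start of $I$. ∎

*Step 2:* We bound the regret of one slot of instance $(j,i)$. Let $Y$ be the leader's score, and put

$$Z=\ln\sum_{n\text{ rival}}e^{s_{t,n}},\qquad D=\varphi_t(Z)-\varphi_t(Y).$$

The variables $Y$ and $Z$ are independent.

**Lemma 2.** Given the leader and all past costs, the expected regret in slot $t$ against the leader is at least

$$\lambda\Big[\gamma D+\tfrac14(b+D^+)\,\mathbf 1\{Z\ge Y-z\}\Big].\tag{8}$$

*Proof:* Let $B=2^{12}b$. We first show that the regret is at least $\lambda q(B+D)$ for some $q\ge0$ satisfying

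$$q\ge\tfrac12\ \text{ if }Z\ge Y,\qquad q\ge\gamma\ \text{ if }Z\ge Y-z,\qquad q\le\gamma\ \text{ if }Z<Y-z.\tag{9}$$

*Alpha-fair case.* Idle requesters have the largest cost, so deleting them and renormalizing the shares cannot increase the regret. The rivals then hold the total share $q=1/(1+e^{Y-Z})$, which satisfies (9). They divide it in the proportions $\pi_n=e^{s_{t,n}-Z}$.

Since $\varphi_t$ is 1-Lipschitz, $\varphi_t(s_{t,n})\ge\varphi_t(Z)+\ln\pi_n$. The entropy of $\pi$ is at most $\ln m$, so

$$\sum_n\pi_n\varphi_t(s_{t,n})\ge\varphi_t(Z)-\ln m.$$

By (6) and (4), the regret is at least $q(\delta-\lambda\ln m+\lambda D)\ge\lambda q(B+D)$.

*General case.* There is one rival, and $Z$ is its score. Label the leader $1$ and the rival $2$, and drop the index $t$. The regret is

$$(1-x_1-x_2)(1-\mu_1)+x_2(\delta+\lambda D).$$

Since $1-\mu_1\ge1/4\ge\delta+\lambda D$, this is at least $q(\delta+\lambda D)\ge\lambda q(B+D)$ for both $q=x_2$ and $q=1-x_1$. Take $q=1-x_1$ if $Z\ge Y-z$, and $q=x_2$ otherwise.

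Optimality in (2) gives $w_nu'(x_n)\ge w_{n'}u'(x_{n'})$ whenever $x_n>0$, with one-sided derivatives at the endpoints. This has three consequences.

- If $Z\ge Y$, then $x_1\le x_2$, so $x_1\le1/2$.
- If $x_1>1-\gamma$, then $x_2<\gamma$ and $w_1u'(1-\gamma)>w_2u'(\gamma)$. By (5), $Z<Y-z$.
- If $x_2>\gamma$, then $x_1<1-\gamma$ and $w_2u'(\gamma)>w_1u'(1-\gamma)$. By (5), $Z>Y-z$.

Together these give (9).

It remains to compare $q(B+D)$ with the bracket in (8).

- If $Z<Y-z$, then $D\le0$ and $q(B+D)\ge qD\ge\gamma D$.
- If $Y-z\le Z<Y$, then $-b\le D\le0$ and $q(B+D)\ge\gamma(B+D)=\gamma D+b/4$.
- If $Z\ge Y$, then $D\ge0$ and $q(B+D)\ge(B+D)/2\ge\gamma D+(b+D)/4$. ∎

*Step 3:* With constant probability, the rivals score as if their offset were one unit lower.

**Lemma 3.** In instance $(j,i)$ with $i\ge1$,

$$\Pr\big[Z\ge M_t(j+1,i-1)+\beta\big]\ge\tfrac1{28}.$$

*Proof:* Write $M'=M_t(j+1,i-1)$. Let $P$ and $P'$ be the joint laws of a uniformly random member of the rival group and its record, under classes $(j+1,i-1)$ and $(j+1,i)$ respectively.

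For a given requester and a given history, the surcharge in (6) is the same under both laws. The conditional means therefore agree before the current window and differ by exactly $1/(4k)$ within it. The relative entropy between Bernoulli laws with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$. The chain rule gives

$$\mathrm{KL}(P\|P')\le\frac{L}{3k^2}\le\frac\Lambda{12}\le\frac{\ln(2m)}4.$$

Let $p\ge1/2$ and $p'$ be the probabilities under $P$ and $P'$ that the score is at least $M'$. By data processing, $\mathrm{KL}(P\|P')\ge p\ln(1/p')-\ln2$. Hence $p'\ge1/(4\sqrt{2m})$.

The number $X$ of rivals with score at least $M'$ is a sum of independent indicators. Its mean is $\xi=mp'\ge\sqrt m/6$, and $\mathbb E X^2\le\xi+\xi^2$. The Paley–Zygmund inequality gives

$$\Pr[X>\xi/2]\ge\frac{\xi}{4(1+\xi)}\ge\frac1{28}.$$

On this event $X\ge\max\{1,\sqrt m/12\}=e^\beta$, and $Z\ge M'+\ln X$. ∎

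*Step 4:* We add up the one-slot bounds along chains in which the type rises and the offset falls.

**Lemma 4.** In every slot $t$ of the current window,

$$\sum_{i=0}^{k+r}\sum_{j=0}^{k-1}g_t(j,i)\ge\lambda W\Big[\frac{r+1}{224}\Big(\frac12-2\nu_t\Big)-4\gamma k\Big].\tag{10}$$

*Proof:* For real $M,M'$, define the nonnegative quantity

$$H(M,M')=\Big(b+\big(\varphi_t(M')-\varphi_t(M)\big)^+\Big)\,\mathbf 1\{M'\ge M-b\}.$$

Fix $(j,i)$ with $i\ge1$, and put $M=M_t(j,i)$ and $M'=M_t(j+1,i-1)$. By Lemma 3 and independence, the event $\{Y\le M,\ Z\ge M'+\beta\}$ has probability at least $1/56$. If $M'\ge M-b$, then on this event $Z\ge Y-z$ and $D\ge\varphi_t(M')-\varphi_t(M)$.

Write $\Phi(j,i)=\mathbb E\,\varphi_t(Y_t(j,i))$. Since $Z$ is at least every rival's score, $\mathbb ED\ge\Phi(j+1,i)-\Phi(j,i)$. Lemma 2 now yields

$$\frac{g_t(j,i)}\lambda\ge\gamma\big(\Phi(j+1,i)-\Phi(j,i)\big)+\frac{H\big(M_t(j,i),M_t(j+1,i-1)\big)}{224}.\tag{11}$$

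For $i=0$, the same bound holds without the last term. For each $i$, the first term telescopes over $j$ to at least $-2\gamma W$. Its total over all offsets is at least $-4\gamma kW$.

For $d\in\{0,\dots,r\}$, consider the chain

$$y_j=M_t(j,\,k+d-j),\qquad j=0,\dots,k.$$

Different chains use different pairs $(j,i)$. Call a chain *crossing* if $y_0\le\tau_t\le y_k$.

At least half of the chains start at or below $\tau_t$, and at least half start at or above it. If chain $d'$ ends below $\tau_t$, then $(d,d')$ is inverted for at least half of the values $d$. So at most a fraction $2\nu_t$ of the chains end below $\tau_t$. It follows that at least $(r+1)(1/2-2\nu_t)$ chains are crossing.

We claim that every crossing chain satisfies

$$\sum_{j=0}^{k-1}H(y_j,y_{j+1})\ge W.\tag{12}$$

Suppose first that the chain leaves $[\tau_t-W,\tau_t+W]$. If it goes above this interval, then $\varphi_t$ has risen by at least $W$ since $y_0$. If it goes below, then $\varphi_t$ rises by at least $W$ on the way to $y_k$. Every rising step has indicator $1$ in $H$, so (12) follows.

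Otherwise, $\varphi_t$ has slope $1$ on the whole range of the chain. Let $v$ be the number of steps with $y_{j+1}<y_j-b$. Since $y_k\ge y_0$, the rising steps total at least $vb$. The other $k-v$ steps each contribute a further $b$. The sum is thus at least $kb=W$, which proves (12).

Summing (11) and applying (12) to the crossing chains gives (10). ∎

The four steps combine into the main result.

**Theorem 1.** Let $\kappa=2^{-34}$. Consider any merit-based policy, with $\Lambda$ as in (3), and any integer $L$ with $\Lambda\le L\le T$. Then

$$R_0\ge\kappa\,T\sqrt{\Lambda/L}\qquad\text{or}\qquad\min\{R_1,R^{\rm loc}_L\}\ge2^{-10}L.\tag{13}$$

Each bound is witnessed by a cost sequence with entries in $\{0,1\}$.

*Proof:* If Lemma 1 applies to some window, the second alternative holds. Otherwise, sum (10) over a window $I$. Since $r+1\ge k/2$,

$$\sum_{t\in I}\sum_{i,j}g_t(j,i)\ge\lambda WLk\Big(\frac1{1792}-\frac1{4096}\Big)\ge2^{-30}Lk.$$

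There are at most $2k$ offsets, so the committed offset $i$ satisfies $\sum_{t\in I}\sum_jg_t(j,i)\ge2^{-31}L$.

Now draw $j$ uniformly from $\{0,\dots,k-1\}$. Run the instance with leader type $j$ and the committed offsets in all windows, and set any remaining costs to zero. The leader is the same requester throughout, and the windows cover at least $T/2$ slots. The expected regret against the leader is at least

$$2^{-32}\,T/k\ge2^{-34}\,T\sqrt{\Lambda/L}.$$

In either alternative, some realization of the costs attains at least the expected value. ∎

*Remark 1:* The merit-based property is what makes the scores independent. It also lets the requester's own record determine the surcharge, so that the surcharge reveals nothing further about the offset. This is why Lemma 3 holds however irregular the weight functions are.

## V. Tight Regret Bounds

### A. Static Regret Versus One Change

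**Corollary 1.** Let $\sqrt{T\Lambda}\le\rho\le\kappa T/3$. Every merit-based policy with $R_0\le\rho$ satisfies

$$R_1\ge2^{-12}\kappa^2\,\frac{T^2\Lambda}{\rho^2}.\tag{14}$$

Conversely, if $\sqrt{T\ln N}\le\rho\le T^{2/3}(\ln N)^{1/3}$, then Algorithm 1 can achieve both $R_0\le\sqrt2\rho$ and $R_1\le4T^2\ln N/\rho^2$.

*Proof:* Put $y=\kappa^2T^2\Lambda/(2\rho^2)$ and $L=\lfloor y\rfloor$. The assumptions give $4.5\Lambda\le y\le T$, so $\Lambda\le y/2\le L\le T$. Since $\kappa T\sqrt{\Lambda/L}\ge\sqrt2\rho$, the first alternative of (13) fails. The second gives (14).

For the converse, let $y=T^2\ln N/\rho^2$, so that $1/2\le\rho\le y\le T$. Apply Proposition 2 with $L=\lceil y\rceil\le2y$. ∎

*Remark 2:* Take $\rho=C\sqrt{T\ln N}$ with a constant $C\ge1$. Once $T/\ln N$ is large enough, every merit-based alpha-fair policy with $R_0\le\rho$ has $R_1=\Omega(T/C^2)$. Fixed Share keeps both $R_0$ and $R_1$ at $O(\sqrt{T\ln(NT)})$.

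*Remark 3:* For fixed $N$, no merit-based policy has regret $\sqrt L\,\mathrm{polylog}(T)$ on intervals of every length $L$, as the algorithms of [6] do. Such a guarantee would violate the second alternative of (13) at a polylogarithmic $L$. The first alternative would then force $R_0\ge T/\mathrm{polylog}(T)$.

### B. Minimax Regret Against $S$ Changes

**Theorem 2.** Let $S\ge1$.

1. If $T\ge2S\ln N$, the infimum over merit-based alpha-fair policies satisfies
$$\frac\kappa3(S\ln N)^{1/3}T^{2/3}\le\inf R_S\le4(S\ln N)^{1/3}T^{2/3}.$$
Algorithm 1 attains the upper bound under any prescribed fairness levels.
2. If $T\ge2S$, every merit-based policy with arbitrary utilities has $R_S\ge\frac\kappa3S^{1/3}T^{2/3}$.

*Proof:* For the lower bounds, first consider a horizon $T'\ge\Lambda$. Let $y=(T')^{2/3}\Lambda^{1/3}$ and $L=\lceil y\rceil$. Then $\Lambda\le L\le T'$ and $L\le2y$. Since $R_1\ge R_0$, Theorem 1 supplies a cost sequence with one-change regret at least $\kappa y/\sqrt2$.

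Next, take $\ell=\lceil S/2\rceil$ consecutive segments of length $T'=\lfloor T/\ell\rfloor\ge T/(2\ell)\ge\Lambda$. Once the costs in earlier segments are fixed, the policy on the next segment again satisfies Definition 1. It remains alpha-fair if it was so originally. We can therefore choose such a cost sequence in each segment in turn, and set the leftover costs to zero.

The combined benchmark changes at most $2\ell-1\le S$ times. Hence

$$R_S\ge\ell\cdot\frac\kappa{\sqrt2}\Big(\frac T{2\ell}\Big)^{2/3}\Lambda^{1/3}\ge\frac\kappa3(S\Lambda)^{1/3}T^{2/3}.$$

For the upper bound, let $y=(T/S)^{2/3}(\ln N)^{1/3}$, so that $1/2\le y\le T$. Proposition 2 with $L=\lceil y\rceil$ gives $R_S\le(\sqrt2+2)(S\ln N)^{1/3}T^{2/3}$. ∎

## VI. Case Study: Size-Based Scheduling

In [1, Sec. VI-B], a switch divides bandwidth $A$ among $N$ flow classes. Its loss is $-\sum_nx_{t,n}/\sigma_{t,n}$, where $\sigma_{t,n}$ is the average flow size of class $n$. Consider this problem without minimum guarantees and with $\sigma_{t,n}\in\{1,2\}$.

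Setting $c_{t,n}=\sigma_{t,n}-1$ gives $-1/\sigma_{t,n}=-1+c_{t,n}/2$. The scheduling regret on any sequence is then $A/2$ times the regret in (1). Since our lower bounds use only binary costs, all of them apply.

In particular, suppose that each class's weight is computed deterministically from that class's past flow sizes. No choice of window, discount factor, or change detector improves on periodic restarts by more than a constant factor in worst-case regret $R_S$. For a deterministic scheduler to reach the square-root rate, it must couple the classes. Fixed Share does this by feeding the normalized shares back into the weights.

## VII. Conclusion and Future Work

For deterministic merit-based alpha-fair policies with fairness levels fixed in advance, we determined the minimax regret against $S$ changes up to an absolute constant when $T\ge2S\ln N$. We also found the tradeoff between static regret and one-change regret. Within this class, the static guarantee of [1] forces linear regret after a single change, and no other utility improves the exponent $2/3$.

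Three extensions are not covered by our proof. The first is randomized weights facing a cost sequence chosen without knowledge of the random bits. The second is a fairness level that adapts to the records of all requesters. The third is piecewise i.i.d. costs, for which the surcharge in (6) is unavailable.
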